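\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}

\title{Pathwise Averaging for Regularized Emphatic\\ Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The convergence analysis of regularized emphatic temporal-difference learning (RETD) rests on a general stability theorem for stochastic approximation with Markovian noise. We replace it with a short direct proof whose only substantial input is the martingale convergence theorem. The follow-on trace is averaged by solving a linear equation, and a change of variables then gives boundedness and convergence together. The original statement needs a correction: a one-state example satisfies all of its hypotheses, yet the iterates are almost surely unbounded. We prove the full conclusion under the additional conditions that the original proof uses, and alternatively under square summability of the trace-weighted step sizes. For rewards of finite variance, the latter covers step sizes $O(1/t)$ in every problem, and all non-increasing Robbins--Monro step sizes when the trace has bounded variance. The proof also lowers the regularization threshold from $\gamma/(1-\gamma)$ to a number less than one.
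\end{abstract}

\section{Introduction}

Off-policy temporal-difference (TD) learning can diverge when values are approximated by linear functions. Emphatic TD (ETD) stabilizes the mean update by weighting each sample with a follow-on trace \citep{sutton2016}. Regularized emphatic TD (RETD), introduced by \citet{chen2026}, adds a centering variable that is damped by a parameter $c$. Theorem~1 of that paper states that if $c\ge\gamma/(1-\gamma)$, the iterates are almost surely bounded and convergent for every non-increasing Robbins--Monro step-size sequence.

The obstacle to such a theorem is that the trace can be unbounded and have infinite variance. \citet{chen2026} show that the mean matrix is positive definite and then invoke the ODE theorem of \citet{liu2025}, whose proof uses rescaled iterates, the Arzel\`a--Ascoli theorem, and an exchange of limits. That theorem assumes a law of large numbers for the noise. For emphatic traces and step sizes of order $1/t$, this law comes from \citet{yu2015}, who studies truncated traces and the invariant measure of a weak Feller chain. The more recent drift argument of \citet{liu2026} requires uniformly Lipschitz updates, which excludes an unbounded trace. For linear recursions one can instead deduce convergence on each sample path from averages of the coefficients \citep{walk1989,kouritzin1996,tadic2004,kouritzin2015}, but those averages must still be established.

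This paper follows the pathwise approach and proves both steps directly. We work modulo sequences whose weighted effect is a telescoping term plus a negligible error. In this calculus, a trace-weighted quantity can be shifted by one time step or replaced by its conditional expectation. The trace recursion thereby becomes the linear equation that defines the emphatic weights. The telescoping terms are then absorbed into the iterate, leaving a scalar recursion. No ODE approximation, separate stability argument, trace truncation, or invariant measure for the trace is needed.

Our contributions are threefold. First, we show in Section~\ref{sec:retd} that the theorem is false as printed, so that some further condition is unavoidable. Second, we state the corrected theorem in Section~\ref{sec:theory} and give a complete elementary proof in Appendix~\ref{app:proof}. It covers every case in which the conditions invoked by the original proof hold, and it provides a checkable alternative to them. Third, we replace the original $M$-matrix argument by one scalar inequality, which shows that $c\ge1$ suffices for every discount factor.

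\section{Preliminaries}\label{sec:prelim}

We use the setting of \citet{chen2026}. A behavior policy $\mu$ generates a trajectory $S_0,A_0,R_1,S_1,\dots$ in a finite Markov decision process with discount factor $\gamma\in[0,1)$. The target policy $\pi$ uses only actions to which $\mu$ gives positive probability, and $\rho_t=\rho(S_t,A_t)$, where $\rho(s,a)=\pi(a\mid s)/\mu(a\mid s)$. The two policies have state transition matrices $P_\mu$ and $P_\pi$, and $r_\pi$ is the vector of expected rewards under $\pi$. The behavior chain is irreducible, with stationary distribution $d>0$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and linearly independent columns, and $\phi_t=\phi(S_t)$.

The follow-on trace $F_t\ge1$ and the emphatic weight vector $f=\sum_{k\ge0}(\gamma P_\pi^\top)^kd$ satisfy
\begin{equation}\label{eq:trace}
F_0=1,\qquad F_{t+1}=1+\gamma\rho_tF_t,\qquad f=d+\gamma P_\pi^\top f .
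\end{equation}
Put $D_f=\operatorname{diag}(f)$. Let $\mathcal F_t$ be the history up to and including $S_t$, and let $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The trace $F_t$ is $\mathcal F_t$-measurable and $\E_t\rho_t=1$, so induction gives
\begin{equation}\label{eq:mean}
\E F_t\le \frac1{1-\gamma}.
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm. A matrix $G$, symmetric or not, is called positive definite if $z^\top Gz>0$ for all $z\ne0$.

\section{Regularized Emphatic Temporal-Difference Learning}\label{sec:retd}

For $c>0$ and $\delta_t=R_{t+1}+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t$, the algorithm of \citet{chen2026} is
\begin{equation}\label{eq:retd}
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t(F_t\rho_t\delta_t-\omega_t)\phi_t,\\
\omega_{t+1}&=\omega_t+\alpha_t\bigl(F_t\rho_t\delta_t-(1+c)\omega_t\bigr).
\end{aligned}
\end{equation}

\subsection{The joint recursion and its key matrix}

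In terms of $z_t=[\theta_t^\top,\omega_t]^\top$, the update reads
\begin{equation}\label{eq:joint}
z_{t+1}=z_t+\alpha_t(h_t-G_tz_t),
\end{equation}
where
\[
h_t=F_t\rho_tR_{t+1}\begin{bmatrix}\phi_t\\1\end{bmatrix},\qquad
G_t=\begin{bmatrix}
F_t\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top&\phi_t\\
F_t\rho_t(\phi_t-\gamma\phi_{t+1})^\top&1+c
\end{bmatrix}.
\]
The associated ODE is $\dot z=h-Gz$, with
\begin{equation}\label{eq:key}
h=\begin{bmatrix}\Phi^\top D_fr_\pi\\ f^\top r_\pi\end{bmatrix},\qquad
G=\begin{bmatrix}
\Phi^\top D_f(I-\gamma P_\pi)\Phi&\Phi^\top d\\
d^\top\Phi&1+c
\end{bmatrix}.
\end{equation}

\subsection{A one-state counterexample for RETD}\label{sec:example}

Theorem~1 of \citet{chen2026} has three hypotheses: a finite problem whose sample process is geometrically ergodic, positive non-increasing step sizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, and $c\ge\gamma/(1-\gamma)$. The following example meets all three.

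Take one state, with $\phi=1$, $\gamma=0.9$, and $c=9$. The actions are $-1,0,1$, and the reward equals the action. Let
\[
\mu=(\tfrac14,\tfrac12,\tfrac14),\qquad \pi=(\tfrac12,0,\tfrac12),\qquad
\alpha_t=(t+1)^{-\beta},\quad \tfrac12<\beta\le1 .
\]
Then $\rho_t=2|A_t|$ and $\delta_t=A_t-0.1\,\theta_t$, and the actions are independent. The ergodicity hypothesis holds even if the trace is included in the sample process. Indeed, action $0$ resets the trace to $1$, so the two-step kernel of $(F_t,A_t)$ dominates one half of the law of $(1,A_0)$. This is Doeblin's condition.

\begin{proposition}\label{prop:example}
If $\frac12<\beta<\log_2 1.8=0.847\ldots$, then $\sup_t\|z_t\|=\infty$ almost surely in this example.
\end{proposition}

\begin{proof}
For $k\ge1$, divide the first $N_k=k(k+1)2^{k+2}$ time steps into $k2^{k+2}$ blocks of length $k+1$. Call a block ending at time $t$ \emph{bad} if its first $k$ actions are nonzero and its last action is $A_t=-1$ when $\theta_t\ge0$, or $A_t=1$ when $\theta_t<0$. Given the past, each block is bad with probability $2^{-k-2}$. The probability that none is bad is therefore at most $e^{-k}$. By the Borel--Cantelli lemma, almost surely there is a bad block for every large $k$.

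At the last time $t$ of such a block, $F_t\ge1.8^k$, $\rho_t=2$, and $|\delta_t|\ge1$. Hence
\[
|\theta_{t+1}-\theta_t+\alpha_t\omega_t|=\alpha_tF_t\rho_t|\delta_t|\ge 1.8^kN_k^{-\beta}.
\]
The right side tends to infinity because $2^\beta<1.8$, while the left side is at most $3\sup_n\|z_n\|$.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

We now state the corrected theorem. The first three assumptions are implied by the setting and hypotheses of \citet{chen2026}. The fourth excludes the behavior in Proposition~\ref{prop:example}.

\begin{assumption}[Behavior Chain]\label{as:chain}
There are finitely many states and actions, and $P_\mu$ is irreducible.
\end{assumption}

\begin{assumption}[Step Sizes]\label{as:steps}
The deterministic numbers $\alpha_0\ge\alpha_1\ge\dots>0$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{assumption}[Regularization]\label{as:reg}
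We have $c>c_\gamma$, where $c_\gamma=\gamma/(1+\sqrt{1-\gamma})^2$.
\end{assumption}

Since $c_0=0$ and $c_\gamma<\gamma$ for $\gamma>0$, Assumption~\ref{as:reg} holds for every positive $c\ge\gamma/(1-\gamma)$, and also for every $c\ge1$. At $\gamma=0.99$, the threshold falls from $99$ to $9/11$.

\begin{assumption}[Trace Fluctuations]\label{as:noise}
At least one of the following holds.
\begin{enumerate}
\item[\textup{(A)}] The rewards have finite variance, and $\sum_t\alpha_t^2F_t^2<\infty$ almost surely.
\item[\textup{(B)}] We have $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$, and there are random variables $L_t\ge\|G_t\|$ and a constant $L$ such that, almost surely,
\[
\alpha_t\sum_{k<t}\xi_k\to0\qquad\text{for each of }\ \xi_k=h_k-h,\quad G_k-G,\quad L_k-L .
\]
\end{enumerate}
\end{assumption}

Alternative (B) is what the original proof uses. It follows from Assumptions~2 and~6 of \citet{liu2025} applied to \eqref{eq:joint}, with $L_t$ the Lipschitz coefficient of the update. The appendix of \citet{chen2026} lists those two assumptions and treats them as consequences of its three main hypotheses. Proposition~\ref{prop:example} shows that this inference fails. Alternative (A) imposes the usual square summability on the effective step sizes $\alpha_tF_t$, and it assumes no law of large numbers.

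\begin{theorem}[Convergence of RETD]\label{thm:main}
Under Assumptions~\ref{as:chain}--\ref{as:noise}, the ODE $\dot z=h-Gz$ has the unique equilibrium $z^*=G^{-1}h$, which is globally asymptotically stable. For every initial value, the RETD iterates satisfy
\[
\sup_t\|z_t\|<\infty\qquad\text{and}\qquad z_t\to z^*\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Up to errors $o(\alpha_t)$, the weighted fluctuations $\alpha_t(h_t-G_tz^*)$ and $\alpha_t(G_t-G)$ are the increments of sequences $u_t\to0$ and $U_t\to0$. The variable $(I+U_t)(z_t-z^*-u_t)$ therefore evolves by the matrix $I-\alpha_tG$, up to a small error. Since $G$ is positive definite, this variable tends to zero. Appendix~\ref{app:proof} gives all details.
\end{proof}

\subsection{Explicit step-size ranges}

Alternative (A) can be checked from a moment of the trace. For $p\ge1$, define
\[
q_p=\gamma\max_s\Bigl(\sum_a\mu(a\mid s)\rho(s,a)^p\Bigr)^{1/p}.
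\]
This is continuous in $p$ and $q_1=\gamma$, so every problem has some $p\in(1,2]$ with $q_p<1$.

\begin{corollary}\label{cor:steps}
Suppose that Assumptions~\ref{as:chain}--\ref{as:reg} hold and that the rewards have finite variance. The conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] $\sup_t\E F_t^2<\infty$, with no further condition on the step sizes;
\item[\textup{(ii)}] $q_p<1$ and $\sum_t\alpha_t^p<\infty$ for some $p\in(1,2]$;
\item[\textup{(iii)}] $\alpha_t=O(1/t)$, with no further condition on the policies.
\end{enumerate}
\end{corollary}

\begin{proof}
If $p\le2$, $\sup_t\E F_t^p<\infty$, and $\sum_t\alpha_t^p<\infty$, then $\sum_t(\alpha_tF_t)^p$ has finite mean. It is thus almost surely finite, which implies (A). Case (i) is $p=2$. In case (ii), Minkowski's inequality gives $(\E F_{t+1}^p)^{1/p}\le1+q_p(\E F_t^p)^{1/p}$, so the $p$th moments are bounded. Case (iii) follows from (ii).
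\end{proof}

In Section~\ref{sec:example} we have $q_p=1.8\cdot2^{-1/p}$, so case (ii) gives convergence whenever $\log_21.8<\beta\le1$. The theorem and the counterexample therefore meet at the same exponent. For martingale-difference noise, the analogous tradeoff between moments and step sizes, including a counterexample, is given by \citet{nguyen2026}.

\subsection{Scope and limitations}

Theorem~\ref{thm:main} has one more hypothesis than the printed statement. Proposition~\ref{prop:example} shows that this hypothesis cannot be deleted, but we do not claim that it is necessary in each individual problem. The results that our proof avoids also have wider scope than is needed here: \citet{liu2025} allow nonlinear updates, and \citet{yu2015} allows eligibility traces and state-dependent discounting.

\section{Conclusions and future work}

The convergence of RETD follows from three short computations: a change of variables in the iterate, a linear equation for the average of the trace, and a scalar inequality for the key matrix. They separate two requirements. Regularization makes the mean update stable, and $c=1$ is always enough for this. The step sizes must in addition decay fast enough to absorb large values of the trace. Natural next steps are to find the exact step-size condition for a given problem and to extend the averaging argument to eligibility traces.

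\appendix

\section{Convergence Proof of RETD}\label{app:proof}

We first prove a deterministic convergence criterion, then verify its averaging hypotheses for RETD, and finally show that $G$ is positive definite. We use the martingale convergence theorem in the following form: a square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum \citep[Section~12.13]{williams1991}.

\subsection{Pathwise framework}

For sequences of scalars, vectors, or matrices, write $\xi_t\approx\eta_t$ if
\begin{equation}\label{eq:equiv}
\alpha_t(\xi_t-\eta_t)=u_{t+1}-u_t+o(\alpha_t)\qquad\text{for some sequence }u_t\to0 .
\end{equation}
This is an equivalence relation, and it is preserved by sums and by fixed linear maps. It holds whenever $\sum_t\alpha_t(\xi_t-\eta_t)$ converges: take $u_t=-\sum_{k\ge t}\alpha_k(\xi_k-\eta_k)$.

Relation \eqref{eq:equiv} is a form of the decomposition condition studied by \citet{wang1996}. The next proposition is a variant of the pathwise results cited in the introduction. Its proof uses the near-identity substitution of classical averaging theory, which is related to the perturbed-state method of \citet{kushner2003}.

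\begin{proposition}\label{prop:path}
Let $\alpha_t>0$, $\alpha_t\to0$, and $\sum_t\alpha_t=\infty$. Suppose that deterministic sequences $h_t$, $G_t$, and $L_t\ge\|G_t\|$ satisfy
\begin{equation}\label{eq:avg}
h_t\approx h,\qquad G_t\approx G,\qquad L_t\approx L
\end{equation}
for a vector $h$, a positive definite matrix $G$, and a number $L$. Then every solution of \eqref{eq:joint} converges to $z^*=G^{-1}h$.
\end{proposition}

\begin{proof}
Adding $1$ to $L_t$ and $L$, we may assume $L_t\ge1$. By \eqref{eq:avg}, there are $u_t,U_t,\ell_t\to0$ with
\begin{align*}
\alpha_t(h_t-G_tz^*)&=u_{t+1}-u_t+o(\alpha_t),\\
\alpha_t(G_t-G)&=U_{t+1}-U_t+o(\alpha_t),\\
\alpha_t(L_t-L)&=\ell_{t+1}-\ell_t+o(\alpha_t).
\end{align*}
Put $e_t=z_t-z^*-u_t$ and $x_t=(I+U_t)e_t$. For large $t$ we have $\|e_t\|\le2\|x_t\|$, so it is enough to prove $x_t\to0$. The products $G_tu_t$, $U_{t+1}G_t$, and $GU_t$ are all $o(L_t)$. The first two relations therefore give
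\begin{align*}
e_{t+1}&=(I-\alpha_tG_t)e_t+o(\alpha_tL_t),\\
(I+U_{t+1})(I-\alpha_tG_t)&=(I-\alpha_tG)(I+U_t)+o(\alpha_tL_t),
\end{align*}
and hence
\begin{equation}\label{eq:x}
\|x_{t+1}-(I-\alpha_tG)x_t\|=o(\alpha_tL_t)\,(1+\|x_t\|).
\end{equation}

Choose $\lambda>0$ with $x^\top Gx\ge2\lambda\|x\|^2$ for all $x$. For large $t$,
\[
\|I-\alpha_tG\|^2\le1-4\lambda\alpha_t+\alpha_t^2\|G\|^2\le(1-\lambda\alpha_t)^2 .
\]
Fix $\varepsilon>0$ so small that $a=\lambda-\varepsilon(L+1)>0$. By \eqref{eq:x}, for large $t$,
\[
1+\|x_{t+1}\|\le(1-\lambda\alpha_t+\varepsilon\alpha_tL_t)(1+\|x_t\|)+\lambda\alpha_t .
\]
Set $w_t=\exp(-\varepsilon\ell_t)(1+\|x_t\|)$. Using $1+y\le\exp(y)$ and the relation for $\ell_t$, we obtain, for large $t$,
\begin{align*}
w_{t+1}&\le\exp\bigl(-(\lambda-\varepsilon L)\alpha_t+o(\alpha_t)\bigr)\,w_t+\lambda\alpha_t\exp(-\varepsilon\ell_{t+1})\\
&\le(1-a\alpha_t)w_t+(\lambda+\varepsilon)\alpha_t .
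\end{align*}
With $b=(\lambda+\varepsilon)/a$, this says $w_{t+1}-b\le(1-a\alpha_t)(w_t-b)$. Since $\sum_t\alpha_t=\infty$ and $\ell_t\to0$,
\[
\limsup_t\,(1+\|x_t\|)=\limsup_t w_t\le b .
\]
Finally, $b\to1$ as $\varepsilon\to0$, so $x_t\to0$.
\end{proof}

\subsection{Application to RETD}

The argument for alternative (A) uses a martingale and a summation by parts, as in the Poisson-equation method \citep{benveniste1990}. Here the only equations to be solved are finite-dimensional.

\begin{proposition}\label{prop:avg}
Under Assumptions~\ref{as:chain}, \ref{as:steps}, and~\ref{as:noise}, the RETD coefficients almost surely satisfy \eqref{eq:avg}, with $h$ and $G$ as in \eqref{eq:key}, for some $L_t\ge\|G_t\|$ and some constant $L$.
\end{proposition}

\begin{proof}
\emph{Alternative (A).} Let $C$ denote a deterministic constant. The following two rules hold almost surely.

\emph{Conditioning: if $\xi_t$ is $\mathcal F_{t+1}$-measurable and $\E_t\|\xi_t\|^2\le CF_t^2$, then $\xi_t\approx\E_t\xi_t$.}
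Each coordinate of $\sum_{t<n}\alpha_t(\xi_t-\E_t\xi_t)$ is a martingale, and it is square-integrable because each $F_t$ takes finitely many values. Its conditional variances sum to at most $C\sum_t\alpha_t^2F_t^2<\infty$, so it converges.

\emph{Shifting: if $\|\xi_t\|\le CF_t$, then $\xi_{t+1}\approx\xi_t$.} Indeed,
\[
\sum_{t<n}\alpha_t(\xi_{t+1}-\xi_t)=\alpha_n\xi_n-\alpha_0\xi_0+\sum_{t<n}(\alpha_t-\alpha_{t+1})\xi_{t+1}.
\]
Here $\alpha_n\xi_n\to0$ by (A). The last series converges absolutely, since monotonicity of $\alpha_t$ and \eqref{eq:mean} give $\E\sum_t|\alpha_t-\alpha_{t+1}|F_{t+1}\le\alpha_0/(1-\gamma)$.

Let $\chi_t$ be the standard basis vector indexed by $S_t$. Then $\E_t\chi_{t+1}=P_\mu^\top\chi_t$ and $\E_t[\rho_t\chi_{t+1}]=P_\pi^\top\chi_t$. Since $1\le F_{t+1}\le CF_t$, we may shift and then condition to get
\begin{align*}
\chi_t&\approx\E_t\chi_{t+1}=P_\mu^\top\chi_t,\\
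F_t\chi_t&\approx\E_t[F_{t+1}\chi_{t+1}]=P_\mu^\top\chi_t+\gamma P_\pi^\top F_t\chi_t .
\end{align*}
The first line says $(I-P_\mu^\top)(\chi_t-d)\approx0$. By irreducibility, the kernel of $I-P_\mu^\top$ is spanned by $d$. This matrix is thus invertible on the subspace of vectors with coordinate sum zero, which contains $\chi_t-d$. Hence $\chi_t\approx d$. The second line now says $(I-\gamma P_\pi^\top)F_t\chi_t\approx d$, so $F_t\chi_t\approx f$. Consequently, for every function $g$ of the state,
\begin{equation}\label{eq:g}
g(S_t)\approx\sum_sd(s)g(s),\qquad F_tg(S_t)\approx\sum_sf(s)g(s).
\end{equation}

The rewards have finite variance, so conditioning gives $h_t\approx\E_th_t$ and $G_t\approx\E_tG_t$. Moreover,
\[
\E_t[\rho_tR_{t+1}]=r_\pi(S_t),\qquad
\E_t[\rho_t(\phi_t-\gamma\phi_{t+1})^\top]=\chi_t^\top(I-\gamma P_\pi)\Phi .
\]
Applying \eqref{eq:g} to each block yields $h_t\approx h$ and $G_t\approx G$. For the lower-left block we use $f^\top(I-\gamma P_\pi)=d^\top$, from \eqref{eq:trace}. Finally, $\|G_t\|\le L_t=CF_t$ for a suitable $C$, and $L_t\approx C\sum_sf(s)$ by \eqref{eq:g}.

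\emph{Alternative (B).} For each of the three sequences $\xi_t$ in (B), put $u_t=\alpha_t\sum_{k<t}\xi_k$, so that $u_t\to0$. The step-size condition implies $\alpha_{t+1}/\alpha_t\to1$, and
\[
\alpha_t\xi_t=u_{t+1}-u_t+\frac{\alpha_t-\alpha_{t+1}}{\alpha_{t+1}}\,u_{t+1}=u_{t+1}-u_t+o(\alpha_t).
\]
Thus $\xi_t\approx0$.
\end{proof}

\subsection{Positive definiteness of the key matrix}

As in the ETD arguments of \citet{sutton2016} and \citet{hallak2015}, positivity comes from the identity $\gamma P_\pi^\top f=f-d$.

\begin{proposition}\label{prop:pd}
Under Assumptions~\ref{as:chain} and~\ref{as:reg}, the matrix $G$ in \eqref{eq:key} is positive definite.
\end{proposition}

\begin{proof}
Let $z=[\theta^\top,\omega]^\top$, $v=\Phi\theta$, and $m=(1+\sqrt{1-\gamma})/2$. Since $4m(1-m)=\gamma$, the arithmetic--geometric mean inequality gives
\[
\gamma v(s)v(s')\le(1-m)v(s)^2+\gamma m\,v(s')^2 .
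\]
Multiply by $f(s)P_\pi(s,s')\ge0$ and sum over $s$ and $s'$:
\begin{align*}
\gamma v^\top D_fP_\pi v&\le(1-m)\sum_sf(s)v(s)^2+m\sum_s\bigl(f(s)-d(s)\bigr)v(s)^2\\
&=v^\top D_fv-m\sum_sd(s)v(s)^2 .
\end{align*}
It follows that
\[
z^\top Gz\ge\sum_sd(s)\bigl[m\,v(s)^2+2v(s)\omega+(1+c)\omega^2\bigr].
\]
The quadratic form in brackets is positive definite when $m(1+c)>1$, that is, when $c>(1-m)/m=\gamma/(4m^2)=c_\gamma$. As $d>0$ and $\Phi$ is injective, the sum is positive for $z\ne0$.
\end{proof}

\subsection{Conclusion of the proof}

By Proposition~\ref{prop:pd}, $G$ is positive definite and hence invertible. Along any solution of the ODE,
\[
\frac{\mathrm d}{\mathrm dt}\|z-z^*\|^2=-2(z-z^*)^\top G(z-z^*)\le-4\lambda\|z-z^*\|^2
\]
for some $\lambda>0$, so the unique equilibrium $z^*$ is globally asymptotically stable. By Proposition~\ref{prop:avg}, almost every sample path satisfies the hypotheses of Proposition~\ref{prop:path}. On each such path $z_t\to z^*$, and in particular $\sup_t\|z_t\|<\infty$. This proves Theorem~\ref{thm:main}. \qed

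\end{document}
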